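# Optimizing Dendritic Connectivity for Many Species at Once: Additive Pareto Approximation on Tree-Structured Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a deterministic algorithm that approximates the Pareto frontier between energy production and the dendritic connectivity of $d$ species on a tree with $n$ nodes. It loses no energy and at most an additive $\epsilon$ in each connectivity index, on a scale from 0 to 1. When each dam either blocks a species or lets it through, the running time is $(1/\epsilon)^{O(d)}$ times a polynomial of fixed degree. This is optimal up to the constant in the exponent. Earlier schemes, which control relative error, take time $(n/\epsilon)^{O(d)}$. The dependence on $d$ stays single-exponential for partially passable dams if the species share their passabilities, or if passabilities other than 1 are bounded away from 1.

We then treat a continuum of species. For shared passabilities and fixed $\epsilon$, we compute in polynomial time one set of $n^{O(1/\epsilon)}$ plans that approximates the frontier for *all non-increasing dispersal kernels simultaneously*. This size is also optimal up to the constant in the exponent. The error is $\epsilon$ if river distances are first rounded by a factor of at most $1+\epsilon$. With exact distances it is $\epsilon$ times a growth factor, which is bounded for power-law kernels of bounded exponent and for all kernels on networks of bounded growth.

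## 1 INTRODUCTION

A hydropower plan affects every fish species in a river basin, and it affects them differently. Species occupy different tributaries, differ in their ability to pass a dam, and travel anywhere from a few kilometers to several thousand. Ecologists therefore assess fragmentation species by species [4], and they supplement the Dendritic Connectivity Index (DCI) of Cote et al. [5] with indices that discount distant habitat through a *dispersal kernel* [2, 6].

Optimization methods with guarantees handle far fewer criteria. Wu, Sheldon, and Zilberstein [16] gave a fully polynomial-time approximation scheme (FPTAS) for one connectivity objective under a budget, allowing partially passable barriers. Wu et al. [15] used dynamic programming (DP) to approximate the Pareto frontier on a tree, in the sense of [12]. Our starting point is the paper of Shi et al. [14]. They note that migration distances form a continuum, and they represent it by two indices: $DCI_D$ for journeys from the river mouth and $DCI_P$ for journeys within the network. They give an FPTAS for impassable dams and find that the two indices favor very different plans in the Amazon basin. Protecting one kind of migrant thus need not protect another, and one would like a frontier that accounts for all of them.

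The obstacle is the number $d$ of objectives. The schemes of [14, 15] take time $(n/\epsilon)^{O(d)}$. Later work made them much faster in practice [1, 7, 9], but to our knowledge the polynomial-time guarantees still require constant $d$. Rounding on a balanced decomposition, as in Lampis [11], reduces a table with $d$ numerical coordinates to size $(\log n/\epsilon)^{O(d)}$. That is still superpolynomial for $d=\Theta(\log n)$, which turns out to be the dimension of the continuum of dispersal distances. Bamas, Li, and Rohwedder [3] add many packing constraints to a DP, but violate them by a factor that grows with the instance.

**Our Contributions:**

1. We approximate the frontier for $d$ species, with exact energy and additive error $\epsilon$, in time single-exponential in $d$ (Theorem 1). Each species has its own habitat. Its passabilities either come from one shared, arbitrary table, or are its own and avoid a fixed interval $(1-\delta,1)$. For fixed $\epsilon$ and $\delta$, logarithmically many species take polynomial time.
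2. For shared passabilities and fixed $\epsilon$, we approximate the frontier for all non-increasing dispersal kernels at once in polynomial time (Theorem 2). The error is $\epsilon$ for slightly rounded distances, and $\epsilon$ times a growth factor for exact distances.
3. We prove matching lower bounds of $(1/\epsilon)^d$ and $n^{\Omega(1/\epsilon)}$ on the number of plans. We also show that with relative error and exact energy, $((n-1)/d)^d$ plans can be necessary (Theorem 3).

**Preview of Results:** A DP that rounds every objective at every level accumulates error, so it needs a fine grid. Our DP rounds an objective only in subtrees that influence it substantially. It combines the other objectives into one weighted sum, and it tries many choices of weights, which we call prices. The proof picks good prices using a logarithmic potential, and the same potential bounds the number of price vectors that must be tried. Logarithmic potentials and prices are familiar from resource sharing [8], and potential-guided rounding from [13]. Here they serve to bound the size of a DP table.

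## 2 PROBLEM FORMULATION

In this section we define the objectives and then encode them in a discrete form.

### 2.1 Formal Definition of the Objectives

The river network is a tree $T=(V,E)$ with $n\ge2$ nodes, rooted at the mouth. Each edge has a list of *options*, such as no dam or one of several dam designs, and each option has an energy output. A *plan* $\pi$ selects one option per edge, and $H(\pi)$ is its total energy. All input numbers are rational, and $|I|$ is the input length.

A *passability table* assigns a number in $[0,1]$ to each option and each direction of travel. Given a table, $P_\pi(u,v)$ is the product of the passabilities along the path from $u$ to $v$, with $P_\pi(u,u)=1$.

A *migration* $Q$ consists of a passability table, a probability distribution $a_Q$ of origins on $V$, and a probability distribution $b_Q$ of destinations. Its success probability is
$$F_Q(\pi)=\sum_{u,v}a_Q(u)\,b_Q(v)\,P_\pi(u,v).$$
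Let $c_v\ge0$ be the river length in node $v$, and let $L=\sum_vc_v>0$. Up to the customary factor of 100, the choice $a_Q=b_Q=c/L$ gives $DCI_P$. Moving all origins to the mouth gives $DCI_D$.

There are $d$ *objectives* $F_j=\sum_Q\lambda_{jQ}F_Q$, each a convex combination of migrations. The *span* of $Q$ is the smallest subtree containing the supports of $a_Q$ and $b_Q$. The *load* of a family of migrations is the largest number of spans containing one node. Let $k$ be the maximum of $d$ and the load. With one migration per species, $k=d$.

An *$\epsilon$-cover* is a set of plans that contains, for every plan $\pi$, a plan $\pi'$ with
$$H(\pi')\ge H(\pi)\qquad\text{and}\qquad F_j(\pi')\ge F_j(\pi)-\epsilon\quad\text{for all }j.$$
This is an additive version of the one-exact Pareto sets of [10]. We take $0<\epsilon\le1/2$. In the proofs of the upper bounds it suffices to obtain error $O(\epsilon)$, so there we assume that $1/\epsilon$ is an integer and at least 5.

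We consider two cases, each with a parameter $s$.

- **Case A.** Every passability is 0 or 1. Put $s=1$.
- **Case B.** One table, which any number of migrations may share, is arbitrary. All other tables take values in $[0,1-\delta]\cup\{1\}$, where $0<\delta\le1$. Put $s=\lceil\ln(1/\epsilon)/(\epsilon\delta)\rceil$.

### 2.2 Encoding of the Objectives

A *discrete instance* is a tree of maximum degree 3 with $N$ nodes. Each node has a list of *settings*, each with an energy. Each edge has a list of permitted pairs of settings. A plan assigns settings so that all edges carry permitted pairs.

For every migration $Q$, the pair on an edge determines a nonnegative integer *loss* in each direction. Let $\ell_Q(u,v)$ be the total loss from $u$ to $v$. In the definition of $F_Q$ we replace $P_\pi(u,v)$ by $\psi_Q(\ell_Q(u,v))$, where $\psi_Q$ takes values in $[0,1]$ and $\psi_Q(i)=0$ for $i\ge s$.

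**LEMMA 1.** *In Cases A and B we can construct, in time polynomial in $|I|$, $s$ and $1/\epsilon$, a discrete instance with no larger load whose plans correspond one-to-one to the original plans. Energies are unchanged, and each $F_Q$ changes by at most $5\epsilon$.*

**PROOF.** Replace each node with more than two children by a path of copies, one per child. The first copy keeps the weights and the parent edge. New edges have a single option, with energy 0 and passability 1. A copy lies only in spans that contained the original node. The setting of a node records the option on the edge to its parent.

In Case A, give loss 1 to passability 0 and loss 0 to passability 1, and put $\psi(0)=1$.

For a table with values in $[0,1-\delta]\cup\{1\}$, let $\rho=1-\epsilon\delta$. Give passability $p>0$ the least loss $i$ with $\rho^i\le p$, and give $p=0$ infinite loss. Since $(1-\delta)^\epsilon\le\rho$, we have $p^{1+\epsilon}\le\rho^i\le p$. A path with passability $P$ and loss $\ell$ therefore satisfies $0\le P-\rho^\ell\le P-P^{1+\epsilon}\le\epsilon$. Put $\psi(i)=\rho^i$ for $i<s$ and cap the edge losses at $s$. This adds an error of at most $\rho^s\le\epsilon$.

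For the arbitrary table, let $\rho=1-\epsilon/N$. Give passability $p$ a *fine loss*, the least $i$ with $\rho^i\le\max(p,\epsilon)$. Replacing $p$ by $\rho^i$ changes each path product by at most $2\epsilon$. Extend the setting of $v$ to record the total fine loss $\Lambda^+(v)$ from the root to $v$ and the total fine loss $\Lambda^-(v)$ from $v$ to the root. These integers are polynomially bounded in $N/\epsilon$, and the permitted pairs enforce their consistency.

Define the two losses of an edge as the increments of $\lfloor\Lambda^+/N\rfloor$ and $\lfloor\Lambda^-/N\rfloor$ across it. Every path consists of a downstream part followed by an upstream part, so $N$ times its loss is within $2N$ of its fine loss. Put $\psi(i)=\rho^{Ni}$ for $i<s$. The additional error is at most $(1-\rho^{2N})+\rho^{Ns}\le3\epsilon$. $\square$

## 3 DP ALGORITHM

**THEOREM 1.** *In Cases A and B, an $\epsilon$-cover can be computed deterministically in time $(s/\epsilon)^{O(sk)}\,|I|^{O(1)}$. In particular, for $d$ species with one migration each and passabilities in $\{0,1\}$, the time is $(1/\epsilon)^{O(d)}\,|I|^{O(1)}$.*

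We work with the discrete instance throughout this section.

### 3.1 Decomposing the Tree

For a node set $K$, define the *masses*
$$\mu_Q(K)=\tfrac12\big(a_Q(K)+b_Q(K)\big),\qquad \mu_j(K)=\sum_Q\lambda_{jQ}\,\mu_Q(K).$$
We build a hierarchy of connected node sets, called *clusters*, starting from the whole tree. We write $h(K)$ for the depth of $K$ in the hierarchy, with depth 0 at the top. A *port* of $K$ is a node of $K$ with a neighbor outside $K$.

A migration $Q$ is *open* at $K$ if its span contains an edge leaving $K$. Otherwise its span lies inside $K$ or is disjoint from $K$, and $\mu_Q(K)$ is 1 or 0. The *age* $t_Q(K)$ of an open migration is the number of clusters containing $K$, including $K$ itself, at which it is open. Distinct clusters at which $Q$ is open with the same age are disjoint.

For any nonnegative node weights, a tree has a *centroid*, a node whose removal leaves components of at most half the total weight. If $|K|\ge2$, we choose a centroid of $K$ for each of the following three weights of a node $v$:

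- the number of edges leaving $K$ at $v$;
- $\sum_j\mu_j(v)$;
- $\sum_{Q\text{ open at }K}(3/2)^{t_Q(K)}\mu_Q(v)$.

The children of $K$ are the chosen nodes, as singletons, and the components left after removing them. There are at most 10 children. The hierarchy has at most $N$ non-singleton clusters.

**LEMMA 2.** *At most 6 edges leave any cluster, so it has at most 6 ports and $6k$ open migrations. Every non-singleton cluster $K$ satisfies*
$$\sum_j\mu_j(K)\le d\,2^{-h(K)},\qquad \sum_{Q\text{ open at }K}(3/2)^{t_Q(K)}\mu_Q(K)\le36k.\tag{1}$$

**PROOF.** At most 3 edges leave a singleton. For other clusters we use induction from the top. A non-singleton child inherits at most 3 leaving edges and gains at most one per removed node. The first sum in (1) at least halves at each level.

In the second sum, the migrations already open at the parent contribute at most $\frac32\cdot\frac12\cdot36k=27k$. Every other open migration has its span inside the parent, so it has age 1. These contribute at most $\frac32\cdot6k=9k$. $\square$

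### 3.2 Signatures and Scores

A *partial plan* on $K$ assigns settings to the nodes of $K$, with permitted pairs on the edges inside $K$. Its *signature* consists of the settings of the ports and the numbers $\min(\ell_Q(z,z'),s)$, for all ports $z,z'$ and all $Q$ open at $K$.

An *exchange at $K$* replaces the part of a plan on $K$ by a partial plan with the same signature. The result is again a plan, and the following holds.

> (∗) Suppose the span of $Q$ is not contained in $K$. Let $u,v$ be nodes of the span, each of which is outside $K$ or a port of $K$. Then the exchange does not change $\min(\ell_Q(u,v),s)$.

Indeed, losses on edges not inside $K$ do not change. If the path from $u$ to $v$ meets $K$, then $Q$ is open at $K$, and the path meets $K$ in a segment between two ports. The signature records the capped loss of that segment.

We now fix $Q$ and omit it from $a,b,\ell,\psi$. A *message* at $K$ is a pair of nonnegative arrays $\alpha(z,i)$ and $\beta(z,i)$, indexed by ports $z$ and integers $0\le i<s$. Each array has sum at most 1.

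A plan determines an *exact message*. Its entry $\alpha(z,i)$ is the $a$-mass of the nodes $u\notin K$ whose nearest node in $K$ is $z$ and which have $\ell(u,z)=i$. Its entry $\beta(z,i)$ is defined in the same way from $b$ and $\ell(z,u)$. The exact message depends only on the settings outside $K$ and at its ports.

Given a message and a partial plan, the *gain* of $v\in K$ is
$$\sum_{z,i}\Big[\alpha(z,i)\,b(v)\,\psi\big(i+\ell(z,v)\big)+\beta(z,i)\,a(v)\,\psi\big(i+\ell(v,z)\big)\Big]\in[0,\,2\mu_Q(v)].$$
The *outer score* is the sum of the gains over $K$. The *full score* is the outer score plus $\sum_{u,v\in K}a(u)b(v)\psi(\ell(u,v))$. This last term is at most $\mu_Q(K)^2$.

With the exact message, the full score is exactly the part of $F_Q$ that comes from pairs with an end in $K$. By (∗), an exchange at $K$ leaves the rest of $F_Q$ unchanged.

Call $Q$ *heavy* at $K$ if $\mu_Q(K)>\epsilon$, and *light* otherwise. The following scores, viewed as functions of the partial plan, are *admissible*.

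- If $Q$ is not open at $K$: the full score with the zero message.
- If $Q$ is open and heavy: any full score whose message entries are multiples of $\epsilon2^{-t_Q(K)}/(6s)$.
- If $Q$ is open and light: any outer score whose message entries are multiples of $\epsilon/(6s)$.

### 3.3 Combining and Pruning

Put $B=(700/\epsilon^2)^d$. A *test* at a non-singleton cluster $K$ has three parts:

1. an admissible score $S_Q$ for every migration $Q$;
2. a set $J$ of *tracked* objectives, with $2^{h(K)|J|}\le B$ and with $\mu_j(K)>0$ for $j\in J$;
3. a *price* $w_j=\epsilon n_j/24$ for each $j\notin J$, where the $n_j$ are positive integers with $\prod_{j\notin J}n_j\le B$.

Write $S_j=\sum_Q\lambda_{jQ}S_Q$, so that $0\le S_j\le3\mu_j(K)$. The *outcome* of a partial plan $y$ under the test consists of its signature and the integers
$$\left\lfloor\frac{S_j(y)}{\epsilon\,2^{-h(K)}\mu_j(K)}\right\rfloor\quad(j\in J),\qquad\qquad\Big\lfloor N\sum_{j\notin J}w_jS_j(y)\Big\rfloor.\tag{2}$$

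The algorithm builds a table for each cluster, from the bottom up. The table of a singleton lists all its settings. For any other cluster $K$ there are two steps.

**Combination Step:** Form all partial plans on $K$ that consist of one entry from the table of each child. Call these the *candidates*.

**Pruning Step:** For every test and every outcome that occurs under it, keep one candidate of maximum energy with that outcome.

The output is the table of the whole tree.

**LEMMA 3.** *The algorithm runs in time $(s/\epsilon)^{O(sk)}|I|^{O(1)}$.*

**PROOF.** Taking products over the open heavy migrations, and using (1) and $x\le e^x$, we get
$$\prod_Q(3/2)^{t_Q(K)}\le\epsilon^{-6k}\prod_Q(3/2)^{t_Q(K)}\mu_Q(K)\le\epsilon^{-6k}e^{36k}.$$
Hence $\prod_Q2^{t_Q(K)}=(1/\epsilon)^{O(k)}$. A message has at most $12s$ entries, so there are $(s/\epsilon)^{O(sk)}$ ways to choose all the scores.

There are at most $2^d$ sets $J$. For each, the number of price vectors is at most $B^2(\sum_{i\ge1}i^{-2})^d\le2^dB^2$.

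A test has at most $(s+1)^{216k}(s|I|/\epsilon)^{O(1)}$ possible signatures. The integers in (2) take at most $(4/\epsilon)^dB\cdot(NdB+1)$ joint values. Since $d\le k$, each table has size $(s/\epsilon)^{O(sk)}|I|^{O(1)}$. The number of candidates is at most the tenth power of this bound, and each outcome can be computed exactly in rational arithmetic within the stated time. $\square$

### 3.4 Rounding Scheme

Fix a plan $\pi$. We transform it into a plan of the output table. This process belongs to the analysis, and the algorithm does not carry it out.

Traverse the hierarchy depth first. The *visit* of a cluster lasts from entering it until leaving it. Just before leaving a non-singleton $K$, we choose a test. We then exchange the current partial plan on $K$ for the entry kept for its outcome under that test.

This entry exists. The current plan restricted to each child lies in that child's table, so its restriction to $K$ is a candidate. No exchange lowers the energy, and the final plan is in the output. It remains to choose the tests.

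**Choosing the scores.** If $Q$ is not open at $K$, there is only one admissible score. If $Q$ is open and heavy, we round the current exact message down to the allowed grid.

Suppose $Q$ is open and light at $K$. Let $M$ be the largest cluster containing $K$ at which $Q$ is light. On entering $M$, we round its exact message down to multiples of $\epsilon/(6s)$. We keep this *frozen message* for the whole visit of $M$.

At $K$ we use the message obtained by moving the frozen message to $K$. For a port $z$ of $M$, let $z'$ be the node of $K$ nearest to $z$, which is a port of $K$. The mass $\alpha(z,i)$ moves to $(z',\,i+\ell(z,z'))$, and the mass $\beta(z,i)$ moves to $(z',\,i+\ell(z',z))$. Mass whose index reaches $s$ is discarded. The resulting outer score is admissible, and no new rounding has taken place.

Let $\sigma_Q(K)$ and $\Delta_Q(K)$ be the changes in the chosen score and in $F_Q$ caused by the exchange at $K$. Put $\sigma_j=\sum_Q\lambda_{jQ}\sigma_Q$.

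**LEMMA 4.** *At every moment in the visit of a cluster $C$, the sum of $\sigma_j$ over the exchanges made so far in that visit has absolute value at most $3\mu_j(C)$. Over the entire traversal, the sum of $\sigma_j$ is within $5\epsilon$ of the change in $F_j$.*

**PROOF.** It suffices to prove both claims for a single migration $Q$.

*Heavy clusters.* If $Q$ is heavy but not open at $K$, then $\sigma_Q(K)=\Delta_Q(K)$. If it is open with age $t$, rounding removes mass at most $\epsilon2^{-t}$ from each array. The exact full score then exceeds the chosen score by an amount in $[0,\,2\epsilon2^{-t}\mu_Q(K)]$, both before and after the exchange. Hence
$$|\sigma_Q(K)-\Delta_Q(K)|\le2\epsilon2^{-t}\mu_Q(K).$$
Clusters of equal age are disjoint, so these errors sum to at most $2\epsilon\mu_Q(C)$ inside any cluster $C$.

*Light clusters.* Let $M$ be a maximal cluster at which $Q$ is light. If $Q$ is not open at $M$, its span misses $M$ and all changes are zero. Otherwise, measure gains by the frozen message at $M$, and consider an exchange at $K\subseteq M$.

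The gain of a node $v\in M\setminus K$ does not change. This follows from (∗), because any term with a nonzero coefficient has both $z$ and $v$ in the span. The total gain of the nodes of $K$ equals the chosen score at $K$, both before and after the exchange. (If $Q$ is not open at $K$, both are zero.) Thus the numbers $\sigma_Q(K)$ telescope. During the visit of any $C\subseteq M$, their sum is the change in the total gain of $C$. Its absolute value is at most $2\mu_Q(C)$, which proves the first claim when $Q$ is light at $C$.

During the visit of $M$, the ports of $M$ keep their settings. Hence the exact message at $M$ stays fixed. By (∗), so does the part of $F_Q$ from pairs outside $M$. The exact full score of $M$ always exceeds the frozen outer score by an amount between 0 and $\mu_Q(M)^2+2\epsilon\mu_Q(M)\le3\epsilon\mu_Q(M)$. So at every moment of this visit, the sums of $\sigma_Q$ and $\Delta_Q$ differ by at most $3\epsilon\mu_Q(M)$.

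*Combining the bounds.* Let $Q$ be heavy at $C$. Every light cluster inside $C$ lies in a maximal one inside $C$, and the maximal ones are disjoint. At every moment of the visit of $C$, the sums of $\sigma_Q$ and $\Delta_Q$ therefore differ by at most $5\epsilon\mu_Q(C)$. Taking $C$ to be the whole tree gives the second claim.

Only pairs with an end in $C$ change their contribution during its visit, so $|\sum\Delta_Q|\le2\mu_Q(C)$. Since $\epsilon\le1/5$, the first claim follows. $\square$

**Choosing the prices.** Each objective has a *slack* $x_j$, initially $\epsilon$. Initially no objective is priced. On entering a non-singleton cluster $C$, every objective $j$ that is not currently priced and satisfies
$$\mu_j(C)\le\epsilon x_j/32\tag{3}$$
becomes *priced* for the visit of $C$. Its price is given by $n_j=\lceil24/(\epsilon x_j)\rceil$.

Let $D_j$ be the running sum of $\sigma_j$ during this visit. On leaving $C$, after the exchange at $C$, the objective stops being priced and we update
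$$x_j\leftarrow x_j+D_j+\epsilon\mu_j(C).\tag{4}$$
Slacks change at no other time. At each exchange, $J$ is the set of objectives that are not currently priced.

**LEMMA 5.** *The slacks stay positive, and these choices always form a test.*

**PROOF.** We argue by induction over the traversal, assuming that all earlier choices formed tests.

Lemma 4 gives $|D_j|\le3\mu_j(C)$. Together with (3), this shows that update (4) multiplies $x_j$ by $1+\tau$, where $|\tau|\le4\mu_j(C)/x_j\le\epsilon/8$. So $x_j>0$. The clusters at which $j$ becomes priced are disjoint, so $x_j\le\epsilon+(3+\epsilon)\le4$. It follows that
$$0\le w_j-\frac1{x_j}\le\frac{\epsilon}{24}\le\frac{\epsilon}{6x_j}.$$

Consider the potential
$$\Psi=\sum_{j=1}^d\ln x_j+\sum_{j\text{ priced}}w_jD_j .$$
It does not change when an objective becomes priced. An exchange preserves the last integer in (2), so it lowers $\Psi$ by less than $1/N$.

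Update (4) does not lower $\Psi$. To see this, write $\mu=\mu_j(C)$. By (3), $\tau^2\le16\mu^2/x_j^2\le\epsilon\mu/(2x_j)$, and therefore
$$\ln(1+\tau)\ge\tau-\tau^2\ge\frac{D_j}{x_j}+\frac{\epsilon\mu}{2x_j}\ge w_jD_j .$$

There are at most $N$ exchanges, so $\Psi\ge d\ln\epsilon-1$ at all times. Also $|w_jD_j|\le6\mu/x_j<1$. Hence, at all times,
$$\prod_{j=1}^d\frac4{x_j}\le\Big(\frac{4e^2}{\epsilon}\Big)^d\le\Big(\frac{30}{\epsilon}\Big)^d,\tag{5}$$
and every factor on the left is at least 1.

Now consider the exchange at $K$. Each priced objective has $n_j\le(7/\epsilon)(4/x_j)$, so (5) gives $\prod n_j\le(210/\epsilon^2)^d\le B$.

Each $j\in J$ violated (3) when we entered $K$. So $\mu_j(K)>0$, and with the slacks of that moment,
$$2^{h(K)}\le2^{h(K)}\mu_j(K)\cdot\frac8\epsilon\cdot\frac4{x_j}.$$
Multiply over $j\in J$, and use (1), (5) and $x\le e^x$. This gives $2^{h(K)|J|}\le e^d(8/\epsilon)^d(30/\epsilon)^d\le B$. $\square$

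**PROOF OF THEOREM 1.** Fix an objective $j$. Its final slack is positive, so by (4) the exchanges at which $j$ is priced contribute more than $-2\epsilon$ to $\sum\sigma_j$.

When $j$ is tracked at $K$, (2) gives $\sigma_j(K)\ge-\epsilon2^{-h(K)}\mu_j(K)$. Clusters of equal depth are disjoint, so these exchanges contribute at least $-2\epsilon$.

By Lemma 4, $F_j$ falls by at most $9\epsilon$. By Lemma 1, the output is a $19\epsilon$-cover of the original instance. Rescaling $\epsilon$ and applying Lemma 3 completes the proof. $\square$

Since $DCI_P\ge1/n$, accuracy $\epsilon/n$ in Case A recovers an FPTAS for energy and $DCI_P$, as in [14].

## 4 ALL DISPERSAL DISTANCES AT ONCE

In this section there is one passability table, with arbitrary values. Edges have positive lengths, and $\operatorname{dist}(u,v)$ is the distance along the river. A *kernel* is any non-increasing function $f:[0,\infty)\to[0,\infty)$ with $f(0)>0$. Define
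$$DCI_f(\pi)=\frac{\sum_{u,v}c_uc_v\,f(\operatorname{dist}(u,v))\,P_\pi(u,v)}{\sum_{u,v}c_uc_v\,f(\operatorname{dist}(u,v))}.$$
The constant kernel gives $DCI_P$. Thresholds, exponentials, Gaussians and power laws of every range are included. The *growth factor* of $f$ is
$$\Gamma_f=\frac{\sum_{u,v}c_uc_v\,f\big(\operatorname{dist}(u,v)/(1+\epsilon)\big)}{\sum_{u,v}c_uc_v\,f(\operatorname{dist}(u,v))}.$$
It measures how much more habitat comes within reach when the range of the species grows by a factor of $1+\epsilon$.

**THEOREM 2.** *In time $n^{O(\epsilon^{-7})}|I|^{O(1)}$ we can compute a set of $n^{O(1/\epsilon)}$ plans, and rounded distances with $\operatorname{dist}\le\widehat{\operatorname{dist}}\le(1+\epsilon)\operatorname{dist}$, such that the following holds. For every plan $\pi$, the set contains one plan $\pi'$ with $H(\pi')\ge H(\pi)$ that satisfies, for all kernels $f$ simultaneously,*

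*(a) $\;DCI_f(\pi')\ge DCI_f(\pi)-\epsilon\,\Gamma_f$;*

*(b) $\;\widehat{DCI}_f(\pi')\ge\widehat{DCI}_f(\pi)-\epsilon$, where $\widehat{DCI}_f$ is defined using $\widehat{\operatorname{dist}}$.*

The rounded distances depend only on the rooted tree, its edge lengths and $\epsilon$. On every network and for every range $r$, the kernels $(1+x/r)^{-q}$ and $1/(1+(x/r)^q)$ have $\Gamma_f\le(1+\epsilon)^q$. Say that a network has *growth at most $\Gamma$* if doubling any radius multiplies the total weight $c_uc_v$ of the pairs within that radius by at most $\Gamma$. On such a network, every kernel has $\Gamma_f\le\Gamma$, as one sees by integrating over its level sets.

### 4.1 Reducing to Logarithmically Many Distances

For $R\subseteq V\times V$, let $\omega(R)=\sum_{(u,v)\in R}c_uc_v/L^2$. Let $F_R(\pi)$ be the average of $P_\pi$ over $R$ with these weights. For $R'\subseteq R$ of positive weight,
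$$|F_R-F_{R'}|\le\omega(R\setminus R')/\omega(R).\tag{6}$$
Write $R(r)=\{(u,v):\operatorname{dist}(u,v)\le r\}$. The diagonal $R(0)$ has weight at least $1/n$, by the Cauchy–Schwarz inequality.

**LEMMA 6.** *Any nested family of sets containing the diagonal has members $R_1\subset\dots\subset R_m$, with $m=O(\epsilon^{-1}\log n)$, such that:*

*(i) every member $R$ contains some $R_i$ with $\omega(R\setminus R_i)\le\epsilon\,\omega(R)$;*

*(ii) the vector $(\lfloor F_{R_i}(\pi)/\epsilon\rfloor)_{i\le m}$ takes $n^{O(1/\epsilon)}$ values as $\pi$ varies.*

**PROOF.** Select the smallest member. Then repeatedly select the first member whose weight exceeds $1+\epsilon$ times that of the last one selected. All weights lie in $[1/n,1]$, which gives the bound on $m$ and (i).

By (6), $|F_{R_{i+1}}-F_{R_i}|\le\ln(\omega(R_{i+1})/\omega(R_i))$. So the first entry of the vector and its successive differences have absolute values summing to at most $A=m+\lceil(1+\ln n)/\epsilon\rceil$. There are at most $2^m\binom{A+m}{m}=n^{O(1/\epsilon)}$ such integer vectors. $\square$

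### 4.2 Encoding a Distance Limit

A *rectangle* is a set $X\times Y$ of pairs of nodes. If it has positive weight, then $F_{X\times Y}$ is the success probability of a migration whose distributions are proportional to $c$ on $X$ and on $Y$. So if $R$ is a disjoint union of rectangles, $F_R$ is an objective in the sense of Section 2. We ignore sets of weight zero.

**LEMMA 7.** *For each $r>0$ we can compute, in polynomial time, sets $U(r)$ and $\widehat R(r)$ with*
$$U(r)\subseteq R(r)\subseteq\widehat R(r)\subseteq R((1+\epsilon)r),\qquad\omega\big(R(r)\setminus U(r)\big)\le2\epsilon\,\omega\big(\widehat R(r)\big).$$
*Both are disjoint unions of rectangles. The load is $O(\epsilon^{-2})$ for $\widehat R(r)$ and $O(\epsilon^{-4}\log(1/\epsilon))$ for $U(r)$.*

**PROOF.** Put $g=\epsilon r/4$, $m=4/\epsilon+2$ and $\kappa(v)=\lfloor\operatorname{dist}(\text{root},v)/g\rfloor$. Let $u\wedge v$ be the lowest common ancestor, and define
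$$\widehat R(r)=\{(u,v):\ \kappa(u)+\kappa(v)-2\kappa(u\wedge v)\le m\}.$$
The left side of the inequality differs from $\operatorname{dist}(u,v)/g$ by less than 2. This gives the two inclusions for $\widehat R(r)$.

Fix $i,i'$ and put $t=\lceil(i+i'-m)/2\rceil$. A pair with $\kappa(u)=i$ and $\kappa(v)=i'$ is in $\widehat R(r)$ exactly when $u$ and $v$ lie in the same component of the forest induced by $\{\kappa\ge t\}$. Each component thus gives one rectangle, and these rectangles have disjoint spans.

If a node $x$ lies in the span of one of them, then $i$, $i'$ and $\kappa(x)$ all lie in $[t,t+m]$. So at most $(2m+1)^2$ spans contain $x$.

To build $U(r)$, take each rectangle of $\widehat R(r)$ in turn, with its distributions $a,b$ and $\mu=(a+b)/2$. Use the degree-3 tree of Lemma 1, with length zero on the new edges. Repeatedly remove a $\mu$-centroid from every component of mass greater than $\epsilon$. This removes $O(\epsilon^{-1}\log(1/\epsilon))$ nodes. Pairs that stay within one final component $K$ have $(a\times b)$-measure at most $\sum_K\mu(K)^2\le\epsilon$, and we discard them.

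Assign each remaining pair to the first removed node $z$ on its path. The pairs assigned to $z$ form at most 16 rectangles $X\times Y$. On each of them, $\operatorname{dist}(u,v)=\operatorname{dist}(u,z)+\operatorname{dist}(z,v)$. Hence the sets $Y_u=\{v\in Y:\operatorname{dist}(u,v)\le r\}$, for $u\in X$, are nested.

Group the nodes $u\in X$ by the value $\lfloor b(Y_u)/(\epsilon\,b(Y))\rfloor$, and pair each group with its smallest $Y_u$. This gives at most $1+1/\epsilon$ rectangles inside $R(r)$. They miss measure at most $\epsilon\,a(X)b(Y)$ of $R(r)\cap(X\times Y)$.

Each rectangle of $\widehat R(r)$ has now been replaced by $O(\epsilon^{-2}\log(1/\epsilon))$ disjoint subrectangles. The pairs of $R(r)$ that they miss have at most a $2\epsilon$ fraction of its weight. Let $U(r)$ be the union of all these subrectangles. $\square$

**PROOF OF THEOREM 2.** For integers $i$, the sets $\widehat R_i=\widehat R((1+\epsilon)^i)$ are nested, by Lemma 7. For $u\ne v$, put $\widehat{\operatorname{dist}}(u,v)=(1+\epsilon)^{i+1}$, where $i$ is least with $(u,v)\in\widehat R_i$. Put $\widehat{\operatorname{dist}}(u,u)=0$. Then $\operatorname{dist}\le\widehat{\operatorname{dist}}\le(1+\epsilon)^2\operatorname{dist}$, and only $O(1)$ values of $i$ need to be checked for each pair. The sublevel sets of $\widehat{\operatorname{dist}}$ are the diagonal and the sets $\widehat R_i$.

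Apply Lemma 6 to this family and also to the family $\{R(r)\}$. We create one objective for each selected set:

- For a selected $\widehat R_i$, use $F_{\widehat R_i}$.
- For a selected $R(r)$, with $r>0$ its smallest defining radius, use $F_{U(r)}$.
- For the diagonal, use the rectangles $\{v\}\times\{v\}$, which have load 1.

This gives $k=O(\epsilon^{-5}\log(1/\epsilon)\log n)$. Theorem 1, in Case B with $\delta=1$, computes an $\epsilon$-cover in time $n^{O(\epsilon^{-7})}|I|^{O(1)}$. Group its plans by the two vectors from Lemma 6(ii), and keep a plan of maximum energy from each group. This leaves $n^{O(1/\epsilon)}$ plans.

Given $\pi$, take a plan of the cover that approximates it, and let $\pi'$ be the plan kept from the same group. Then $H(\pi')\ge H(\pi)$. By (6) and Lemma 6(i), $F_R(\pi')\ge F_R(\pi)-O(\epsilon)$ for every sublevel set $R$ of $\widehat{\operatorname{dist}}$. Using Lemma 7 as well, for every $r\ge0$,
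$$F_{R(r)}(\pi')\ge F_{R(r)}(\pi)-O(\epsilon)\,\frac{\omega(R((1+\epsilon)r))}{\omega(R(r))}.\tag{7}$$

Let $0=r_0<\dots<r_q$ be the distinct distances. For a kernel $f$, put $\xi_i=f(r_i)-f(r_{i+1})\ge0$ for $i<q$, and $\xi_q=f(r_q)$. Then
$$DCI_f=\frac{\sum_i\xi_i\,\omega(R(r_i))\,F_{R(r_i)}}{\sum_i\xi_i\,\omega(R(r_i))}.\tag{8}$$
Since $\sum_{i:r_i\ge x}\xi_i\le f(x)$ for all $x\ge0$, we have
$$\sum_i\xi_i\,\omega(R((1+\epsilon)r_i))\le\Gamma_f\sum_i\xi_i\,\omega(R(r_i)).$$
Together with (7), this proves (a) with error $O(\epsilon)\Gamma_f$. Identity (8) for $\widehat{\operatorname{dist}}$ proves (b) with error $O(\epsilon)$. Finally, divide $\epsilon$ by a sufficiently large constant, which does not increase $\Gamma_f$. $\square$

## 5 LOWER BOUNDS

The following bounds are unconditional, and all three use only impassable dams.

**THEOREM 3.**

*(a) For all $d$ and $\epsilon$, there is an instance with $d$ species and $O(d/\epsilon)$ nodes in which every $\epsilon$-cover has at least $(1/\epsilon)^d$ plans.*

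*(b) For all $d$ and $m$, there is an instance with $d$ species and $dm+1$ nodes in which $m^d$ plans are needed to preserve energy exactly and every objective within a factor of 2.*

*(c) For each $\epsilon\le1/7$, there are arbitrarily large networks on which either guarantee of Theorem 2 requires $n^{\Omega(1/\epsilon)}$ plans.*

**PROOF.** For (a) and (b), take a star with $d$ groups of $m$ leaves and a dam site on every edge. Species $j$ travels from the center to group $j$.

(a) Let $m=\lceil1/\epsilon\rceil-1$, with uniform destinations and unit energies. Since $\epsilon<1/m$, a plan that approximates $\pi$ builds no more dams than $\pi$ in any group. To match the energy, it must build exactly as many in every group. So $(m+1)^d$ plans are needed.

(b) In each group, give leaf $i$ destination weight proportional to $4^{-i}$ and dam energy $m+1-i$. For $t\in\{1,\dots,m\}^d$, let $\pi_t$ build every dam except the one at leaf $t_j$ of each group $j$.

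The leaves after $t_j$ together have less than a third of the weight of leaf $t_j$. A plan that approximates $\pi_t$ must therefore leave open a leaf of index at most $t_j$ in each group. Unless it equals $\pi_t$, it produces less energy.

(c) Let $\theta=7\epsilon$, which we may take to be rational. Put $\nu_i=(1+\theta)^i$ for $1\le i\le g$, and $m=\lceil\sum_i\nu_i^2\rceil$. Gadget $i$ has two hubs of weight 0, joined by an edge of length 1. This edge carries a dam site of energy $2^{-i}$. Each hub has $m$ leaves of weight $\nu_i/(2m)$, at distance $10^i$. Join consecutive gadgets at their hubs by edges of length $10^{g+2}$. There are no other dam sites.

Let $f_i$ be the indicator function of $[0,\,3\cdot10^i]$. Among pairs of positive weight, it counts the pairs inside each of the gadgets $1,\dots,i$ and the diagonal pairs of the later gadgets. Stretching distances by up to $1+\epsilon$ does not change this set. So $\Gamma_{f_i}=1$, and the two guarantees coincide for $f_i$.

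The counted pairs have total weight at most $\sum_{i'\le i}\nu_{i'}^2+1\le3\nu_i^2/\theta$. Dam $i$ separates pairs of weight $\nu_i^2/2$. Building it therefore lowers $DCI_{f_i}$ by at least $\theta/6>\epsilon$, while later dams have no effect on this index.

Suppose $\pi'\ne\pi$ and $H(\pi')\ge H(\pi)$. The first dam $i$ on which the plans differ must be built in $\pi'$, so $\pi'$ violates the guarantee for $f_i$. Hence all $2^g$ plans are needed. Finally, $n=g(2m+2)$, so $\log n=O(\epsilon g)$ for large $g$. $\square$

## 6 CONCLUSION

When connectivity is measured to a fixed additive accuracy, the number of species need not appear in the exponent of the network size. In Cases A and B the dependence on that number is single-exponential, and Theorem 3 shows that this cannot be avoided. For species with shared passabilities, the entire continuum of dispersal distances reduces to logarithmically many objectives. One polynomial-time computation then approximates every trade-off among them, in the sense of Theorem 2, and a planner can choose the kernels afterwards.

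Two restrictions remain. First, Lemma 6 and (8) show that $n^{O(1/\epsilon)}$ plans always suffice for error $\epsilon$ with exact distances. We do not know how to find such a set in polynomial time on networks of unbounded growth. Second, Theorem 1 does not cover many species whose own passabilities come arbitrarily close to 1. The constants in our exponents are also large, and we have not tested the method experimentally.
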